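\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amsthm,amssymb,algorithm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cO}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\newcommand{\NRM}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\err}{err}

\title{Optimal rates in polynomial time for learning\\ shared linear representations with convex losses}
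\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $n$ convex learning tasks in dimension $d$, with $m$ samples each, whose optima lie in a common subspace of dimension $r$. For strongly convex risks, Even and Massouli\'e showed that rank-constrained empirical risk minimization has squared error $r(d+n)/(nm)$ up to logarithmic factors, while their guarantee for a polynomial-time estimator requires $m\gg\sqrt{r(d+n)}$. We give a stochastic gradient method that attains the rate $r(d+n)/(nm)$ in polynomial time, with no logarithmic factor and no condition on the spectrum of the optima. The bound holds in expectation under a second moment assumption on the gradients, and with exponentially high probability under sub-exponential tails. Without strong convexity, the same method attains the minimax excess risk up to a universal constant. Finally, for incoherent optima, the error decreases geometrically to the noise level, with a sample complexity that is linear in $r$ and independent of their condition number.
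\end{abstract}

\section{Introduction}

Many learning problems involve a large number of users, none of whom has enough data to fit a model alone. One common model pools the data but ignores the differences between users. A \emph{shared linear representation} is a compromise: each user keeps a personal model, and all models are assumed to lie in one unknown subspace of small dimension. The cost of finding this subspace can then be divided among the users.

Formally, task $i\in[n]$ has $m$ samples $\xi_{ij}\sim\mathcal D_i$, and all $nm$ samples are independent. Given losses $F_i(w,\xi)$ that are convex in $w\in\R^d$, the goal is to minimize
\[
f(W)=\frac1n\sum_{i=1}^n f_i(w_i)\,,\qquad f_i(w)=\E_{\xi\sim\mathcal D_i}F_i(w,\xi)\,,\qquad W=(w_1|\ldots|w_n)\in\R^{d\times n}\,.
\]
We fix $B>0$ and $1\le r\le\min(d,n)$, and write $\cB$ for the Euclidean ball of radius $B$ centered at $0$.

\begin{assumption}[Low rank representation]\label{hyp:rank}
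Each $f_i$ has a minimizer $w_i^\star$ over $\cB$ such that $W^\star=(w_1^\star|\ldots|w_n^\star)$ has rank at most $r$.
\end{assumption}

The number of free parameters per sample is of order
\[
\eps=\frac{r(d+n)}{nm}\,.
\]
Even and Massouli\'e \cite{EM} proved that learning is possible once $\eps\ll1$, up to logarithms, with an estimator that solves a non-convex problem. Their analysis of its convex relaxation needs polynomially more samples per task, which they interpret as a trade-off between statistical and computational efficiency. We show that neither this trade-off nor the logarithms are necessary.

\subsection{Related works}

\paragraph{Multi-task learning with convex losses.}
The closest work is \cite{EM}, whose bounds are recalled in Section~\ref{sec:baselines}. For Lipschitz losses and bounded inputs, complexity arguments give slow rates \cite{PM,MPR}. In particular, trace norm regularization has excess risk $\sqrt\eps$ up to a logarithm in that setting \cite{PM}.

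\paragraph{Meta-learning of linear representations.}
Most other results concern linear regression \cite{RT,TJJ}. For $m<d$, the analysis of the trace norm in \cite{BKF} requires $m\gg\sqrt{rd}$. Lee, Srinivasa, Junge and Romberg \cite{LSJR} use a tighter convex relaxation, the \emph{mixed norm}. For Gaussian inputs they obtain a squared error of order $\sqrt\eps$ up to logarithms, also for approximately low rank matrices. Alternating methods converge linearly on noiseless problems \cite{CHMS,TJNO,V}. The guarantees in these works require $nm$ to exceed $r^2d$ times a power of the condition number of $W^\star$, and $m\gtrsim\ln n$. Ding, Du and Fang \cite{DDF} recently reached the rate $\tilde\cO(rd/(nm))$ for $n\le d$ by gradient descent, under an isometry assumption on each task that forces $m\ge d$.

Spectral methods estimate the subspace itself at sharp rates in several models \cite{NSXY,CCK}. For regression with input covariances $\Sigma_i$, the target in \cite{NSXY} is the span of the vectors $\Sigma_iw_i^\star$, while \cite{CCK} takes $m\gtrsim d$. Both use Gaussian inputs for non-linear links. These subspace bounds are complementary to our bounds on $W^\star$.

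\paragraph{Online and stochastic optimization.}
Our method borrows several ideas. The jointly convex penalty $\sum_iw_i^\top P^{-1}w_i$ is from \cite{AEP}, and bounding $\Tr P$ and each $w_i^\top P^{-1}w_i$ amounts to bounding the mixed norm of \cite{LSJR}. Log-determinant regularizers remove logarithms from matrix regret bounds in \cite{Ch,MHT}, in the spirit of the barrier method of \cite{BSS}. We handle the constraint $w\in\cB$ by the reduction of \cite{CO,Cu}. Restarts for structured problems appear in \cite{ANW}. Our schedule follows Juditsky, Kulunchakov and Tsyntseus \cite{JKT}: truncation to low rank, stages of constant and then growing length, and a median step (see also \cite{HS}). Noise that grows with suboptimality is treated in \cite{SST,JKT,IJLL}.

The generic low rank scheme of \cite{JKT} pays a logarithm for its mirror map. It also measures the gradient noise in operator norm, which second moments do not control at the required scale. Our new ingredient is the inner algorithm and its analysis, which avoid both losses.

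\subsection{Our contributions and outline of the paper}

Section~\ref{sec:setting} introduces a second moment assumption on the gradients and shows that it is weaker than the assumptions of \cite{EM}. Section~\ref{sec:upper} gives the algorithm and its rates for convex and strongly convex risks (Theorems~\ref{thm:convex} and~\ref{thm:strong}). These improve on both Theorem~1 and Theorem~4 of \cite{EM} (Corollary~\ref{cor:EM}). We then prove geometric convergence for incoherent optima (Theorem~\ref{thm:incoherent}). Section~\ref{sec:lower} gives lower bounds. Complete proofs are in the appendix.

\section{Setting, assumptions and notations}\label{sec:setting}

\paragraph{Notations.}
We write $\NRM\cdot$ and $\NRM\cdot_F$ for the Euclidean and Frobenius norms, $y_+=\max(y,0)$, and
\[
\err(W)=\frac1n\NRM{W-W^\star}_F^2\,.
\]
Projectors are orthogonal. The letters $c,C$ denote positive universal constants, which may change from line to line. For non-smooth losses, $\nabla F_i$ is a measurable subgradient in $w$, and $\nabla f_i=\E\nabla F_i$.

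\subsection{Main assumptions}

\paragraph{Variance of the gradients.}
Let $h_i(w)=\ip{\nabla f_i(w)}{w-w_i^\star}$. By convexity, $h_i(w)\ge f_i(w)-f_i(w_i^\star)\ge0$ on $\cB$. We fix $\tau,A\ge0$ such that $K=\tau+AB$ is positive.

\begin{assumption}\label{hyp:var}
For all $i\in[n]$, $w\in\cB$ and unit vectors $\phi$,
\[
\E\ip{\phi}{\nabla F_i(w,\xi)}^2\le\tau^2+Ah_i(w)\,.
\]
\end{assumption}

Thus $\tau$ measures the noise at the optimum, and $A$ plays the role of a smoothness constant. With $\Delta=w-w_i^\star$, the assumption gives $h_i(w)^2\le\NRM\Delta^2(\tau^2+Ah_i(w))$, hence $h_i(w)\le\tau\NRM\Delta+A\NRM\Delta^2$. If $f_i$ is $\mu$-strongly convex on $\cB$, we have
\begin{equation}\label{eq:mu}
h_i(w)\ge\mu\NRM{w-w_i^\star}^2\qquad\text{and}\qquad\mu B\le K\,,
\end{equation}
where the second inequality follows from the first by taking $\NRM\Delta=B$.

\begin{example}
Assumption~\ref{hyp:var} allows heavy tails, misspecification, and input matrices $\Sigma_i=\E xx^\top\preceq LI_d$ that differ between tasks.
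\begin{enumerate}
\item \emph{Lipschitz generalized linear models.} If $F_i(w,(x,y))$ is a convex $1$-Lipschitz function of $\ip wx$, such as the logistic or hinge loss, we can take $\tau^2=L$ and $A=0$.
\item \emph{Least squares.} Suppose that $\E\ip\phi x^4\le\kappa_4(\phi^\top\Sigma_i\phi)^2$ for all $\phi$, and that $\E[(y-\ip{w_i^\star}x)^2xx^\top]\preceq\varsigma^2I_d$. By Cauchy--Schwarz, we can take $\tau^2=2\varsigma^2$ and $A=2\kappa_4L$.
\end{enumerate}
\end{example}

\paragraph{Tails of the gradients.}
The next assumption is used only for the tail bounds in Theorems~\ref{thm:convex} and~\ref{thm:strong}. Its case $k=2$ is Assumption~\ref{hyp:var}.

\begin{assumption}\label{hyp:tail}
For all $i\in[n]$, $w\in\cB$, unit vectors $\phi$ and integers $k\ge2$,
\[
\E|\ip{\phi}{\nabla F_i(w,\xi)}|^k\le\frac{k!}2\big(\tau^2+Ah_i(w)\big)K^{k-2}\,.
\]
\end{assumption}

In \cite{EM}, the losses are twice continuously differentiable and satisfy
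\begin{equation}\label{eq:EM}
\mathbb P\big(\ip\phi{\nabla F_i(w_i^\star,\xi)}\ge t\big)\le e^{-t/(\sigma_\star^2B)}\,,\qquad
\mathbb P\big(\ip\phi{\nabla^2F_i(w,\xi)\phi'}\ge t\big)\le e^{-t/\sigma^2}
\end{equation}
for $t\ge0$, unit vectors $\phi,\phi'$ and $w\in\cB$.\footnote{The Hessian condition is written in \cite{EM} for $w$ on the unit sphere, and is used there at all points of $\cB$.} Gradients and Hessians are also assumed to be Lipschitz there, which we do not need.

\begin{proposition}\label{prop:EM}
Under \eqref{eq:EM}, Assumptions~\ref{hyp:var} and~\ref{hyp:tail} hold for every $\Lambda\ge1$ with
\[
\tau=3\sigma_\star^2B+32\sigma^2Be^{-\Lambda/2}\,,\qquad A=16\sigma^2\Lambda\,.
\]
If the $f_i$ are $\mu$-strongly convex on $\cB$, then $\mu\le\sigma^2$, and these assumptions also hold with $\tau=3\sigma_\star^2B$ and $A=103\,\sigma^2\ln(e\sigma^2/\mu)$.
\end{proposition}

\subsection{Baselines: no collaboration, rank constraints and nuclear norm constraints}\label{sec:baselines}

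Without collaboration, each task needs $m\gtrsim d$ samples. Let $\hat W_{\rm rank}$ minimize the empirical risk over matrices of rank at most $r$ with columns in $\cB$. Theorem~1 of \cite{EM} states that, with probability $1-4e^{-r(d+n)}-4e^{-nmd}$,
\begin{equation}\label{eq:old}
f(\hat W_{\rm rank})-f(W^\star)=\tilde\cO\big(B^2(\sigma_\star^2+\sigma^2)\sqrt\eps\big)\,,\qquad
\err(\hat W_{\rm rank})=\tilde\cO\Big(B^2\frac{\sigma_\star^4+\sigma^4}{\mu^2}\,\eps\Big)\,,
\end{equation}
the second bound being for $\mu$-strongly convex risks. For the nuclear norm relaxation, Theorem~4 of \cite{EM} bounds the error by
\[
\tilde\cO\Big(\kappa^2\sqrt{\frac r{d+n}}+\kappa^2\frac{\sqrt{r(d+n)}}m\Big)\,,
\]
where $\kappa$ is the condition number of $W^\star$ and the other parameters are held fixed.

\section{Statistical bounds on polynomial-time estimators}\label{sec:upper}

\subsection{Stochastic gradients with a shared preconditioner}

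In Algorithm~\ref{alg}, the model of task $i$ is the projection of $u_i+Ps_i$ on $\cB$. The vector $s_i$ accumulates the gradients of that task. The matrix $P=Q^{-1}$ is shared, has trace $\cO(r)$, and acts as a soft representation. The offset $u_i$ moves only when $\Pi\ne0$, an option used only for Theorem~\ref{thm:incoherent}.

\begin{algorithm}[ht]
\caption{One pass, using $\ell$ fresh samples per task}\label{alg}
\textbf{Input:} $W^0\in\R^{d\times n}$, a projector $\Pi$ of rank at most $r$, $\omega\in[1,2r]$, and $\eta,\beta,b>0$ such that $\lambda=140r\tau^2/\beta$ satisfies $2\eta\lambda\le1$.

Set $Q=\frac drI_d$, and $u_i=w_i^0$, $s_i=0$ for all $i$. Repeat $\ell$ times, for $i=1,\ldots,n$:
\begin{enumerate}
\item[(a)] \emph{Normalize.} Raise to $1/\omega$ the eigenvalues of $Q$ that are below $1/\omega$. Then, while $\Tr Q^{-1}>6r$, add $I_d/\omega$ to $Q$.
\item[(b)] \emph{Shrink.} Replace $(s_i,Q)$ by $\big((1-\alpha)s_i,\ Q+\frac{\alpha(1-\alpha)}{2\eta\beta}s_is_i^\top\big)$, where $\alpha$ is the smallest number in $[2\eta\lambda,1]$ for which the new pair satisfies $s_i^\top Q^{-1}s_i\le b^2$.
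\item[(c)] \emph{Query.} Let $P=Q^{-1}$ and $\tilde w=u_i+Ps_i$, and let $w$ be the projection of $\tilde w$ on $\cB$. Compute $g=\nabla F_i(w,\xi)$ on a fresh sample of task $i$. If $\NRM{\tilde w}>B$ and $\ip g{\tilde w}<0$, let $\tilde g$ be the projection of $g$ on $\tilde w^\perp$. Otherwise let $\tilde g=g$.
\item[(d)] \emph{Update.} Replace $u_i$ by $u_i-\eta\Pi\tilde g$. If $(\eta+s_i^\top Ps_i/\beta)\,\tilde g^\top P\tilde g\le\beta/8$, let $s'=s_i-\eta\tilde g$ and replace $(s_i,Q)$ by $\big(s',\ Q-\frac1{2\eta\beta}(s's'^\top-s_is_i^\top)\big)$.
\end{enumerate}
\textbf{Output:} $\bar W$, whose column $i$ is the average of the $\ell$ points $w$ queried for task $i$.
\end{algorithm}

Step (b) reduces to a scalar quadratic equation. Each sample therefore costs one gradient, one $d\times d$ eigendecomposition and $\cO(d^3)$ further arithmetic operations. Our estimators consist of such passes, separated by truncated singular value decompositions and, in Theorem~\ref{thm:incoherent}, by a median step. They use each sample at most once, and take the parameters of the assumptions as inputs. Their tuning is given in Appendix~\ref{app:upper}.

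\subsection{Generalization properties}

\begin{theorem}[Convex risks]\label{thm:convex}
Let Assumptions~\ref{hyp:rank} and~\ref{hyp:var} hold, and let $\eps\le1$. One pass of Algorithm~\ref{alg} returns $\hat W$, with columns in $\cB$, such that
\[
\E f(\hat W)-f(W^\star)\le C\big(B\tau\sqrt\eps+AB^2\eps\big)\,.
\]
Under Assumption~\ref{hyp:tail}, the same bound holds for $f(\hat W)-f(W^\star)$ with probability at least $1-e^{-r(d+n)}$.
\end{theorem}

\begin{theorem}[Strongly convex risks]\label{thm:strong}
Let Assumptions~\ref{hyp:rank} and~\ref{hyp:var} hold, and let each $f_i$ be $\mu$-strongly convex on $\cB$. For $\delta\in(0,1]$, define
\[
\cR(\delta)=\frac{\tau^2}{\mu^2}\,\frac{r(d+n)+\ln(1/\delta)}{nm}+\frac{AB^2}\mu\,\frac{rd+\ln(1/\delta)}{nm}+B^2\exp\Big(-\frac{c\mu m}{Ar}\Big)\,,
\]
where the last term is $0$ if $A=0$. There is a polynomial-time estimator $\hat W$, of rank at most $r$ and with columns in $\cB$, such that
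\[
\E\err(\hat W)\le C\,\cR(1)\,.
\]
Under Assumption~\ref{hyp:tail}, for each $\delta$, we also have $\err(\hat W)\le C\,\cR(\delta)$ with probability at least $1-\delta$.
\end{theorem}

Since $e^{-y}\le1/y$, we have $\cR(\delta)\le C(\tau^2/\mu^2+AB^2/\mu)\,\eps$ for all $\delta\ge e^{-r(d+n)}$. In the notation of \cite{EM}, the two theorems give the following.

\begin{corollary}\label{cor:EM}
Let Assumption~\ref{hyp:rank} and \eqref{eq:EM} hold, and let $\eps\le1$. With probability at least $1-e^{-r(d+n)}$, the estimator of Theorem~\ref{thm:convex} satisfies
\[
f(\hat W)-f(W^\star)\le CB^2\Big(\sigma_\star^2\sqrt\eps+\sigma^2\eps\ln\frac e\eps\Big)\,.
\]
For $\mu$-strongly convex risks, the estimator of Theorem~\ref{thm:strong} satisfies, with the same probability,
\[
\err(\hat W)\le CB^2\Big(\frac{\sigma_\star^4}{\mu^2}+\frac{\sigma^2}\mu\ln\frac{e\sigma^2}\mu\Big)\eps\,.
\]
\end{corollary}

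As $\ln(ey)\le y$, both bounds in \eqref{eq:old} are thus attained in polynomial time, with $\cO$ in place of $\tilde\cO$. The Hessian terms also improve: $\sqrt\eps$ becomes $\eps\ln(e/\eps)$, and the dependence on $\sigma^2/\mu$ goes from quadratic to nearly linear. For $n\ge d$, the number of samples per task that suffices in polynomial time drops from $\kappa^2\sqrt{rn}$ to $r$. Unlike $\hat W_{\rm rank}$, the estimator of Theorem~\ref{thm:convex} need not have rank $r$.

\begin{proof}[Proof sketch for Theorems~\ref{thm:convex} and~\ref{thm:strong}]
Take $W^0=0$ and $\Pi=0$. We track the Bregman divergence of
\[
(W,P)\longmapsto\frac1{2\eta}\sum_iw_i^\top P^{-1}w_i-\beta\ln\det P
\]
between $(W^\star,P_\star)$ and the current state. Here $P_\star$ has eigenvalue $1$ on the true subspace and $r/d$ on its complement. Because $P_\star$ dominates the initial matrix $\frac rdI_d$ and has comparable trace, the initial divergence is $\cO(\NRM{W^\star}_F^2/\eta+\beta d)$, with no logarithm. The second order cost of a step is a multiple of $\tilde g^\top P\tilde g$. Its mean is $\cO(r)$ times the directional variance, so that second moments suffice. Balancing the two contributions gives Theorem~\ref{thm:convex}. Under strong convexity, we truncate the output to rank $r$ and restart, since the remaining error has rank at most $2r$.
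\end{proof}

\subsection{Meta-learning of the representation, and incoherent tasks}

Suppose that $W^\star$ has rank $r$, and let $\nu^2=\frac rn\sigma_r^2$, where $\sigma_r$ is its $r$-th singular value. Let $U^\star$ be an orthonormal basis of its column space, and let $\hat\Pi$ project on the column space of $\hat W$. Then $\NRM{\hat W-W^\star}_F\ge\NRM{(I_d-\hat\Pi)W^\star}_F\ge\sigma_r\NRM{(I_d-\hat\Pi)U^\star}_F$. As in \cite{TJJ,EM}, our bounds therefore transfer to the representation:
\[
\frac1r\NRM{(I_d-\hat\Pi)U^\star}_F^2\le\frac{\err(\hat W)}{\nu^2}\,.
\]

The second term of $\cR(\delta)$ remains even if $\tau=0$. It is caused by directions that only a few tasks use, and it can be removed when there are none. We call $W^\star$ \emph{$\chi$-incoherent}, for $\chi\ge1$, if the projector of $\R^n$ on its row space has diagonal entries at most $\chi r/n$. This holds whenever $\chi\ge B^2/\nu^2$, but $\chi$ can be of order one while $\nu$ is arbitrarily small.

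\begin{theorem}[Incoherent optima]\label{thm:incoherent}
Let Assumptions~\ref{hyp:rank} and~\ref{hyp:var} hold, let each $f_i$ be $\mu$-strongly convex on $\cB$, and let $W^\star$ be $\chi$-incoherent. Let $J\ge1$ be an integer and $\delta\in(0,1/2]$. If
\[
m\ge C\,\frac K{\mu B}\;r\Big(1+\frac{\chi d}n\Big)J\ln\frac J\delta\,,
\]
then a polynomial-time estimator of rank at most $r$ satisfies, with probability at least $1-\delta$,
\[
\err(\hat W)\le4^{-J}B^2+C\,\frac{\tau^2}{\mu^2}\,\eps\ln\frac1\delta\,.
\]
\end{theorem}

Take $\tau=0$, with $A/\mu$ and $\delta$ fixed. An error $\gamma B^2$ is then reached with $\cO\big(r(n+\chi d)\ln\frac1\gamma\ln\ln\frac1\gamma\big)$ samples in total, for small $\gamma$. This count is linear in $r$, and involves neither $\kappa$ nor $\ln n$. For least squares, it requires only fourth moments of the inputs.

\section{Lower bounds}\label{sec:lower}

Fix $(r,B,\tau,A)$. Let $\cP_0$ be the class of problems that satisfy Assumptions~\ref{hyp:rank}--\ref{hyp:tail}, and $\cP_\mu$ its subclass with $\mu$-strongly convex risks. The infima below run over all estimators, efficient or not. The proofs use standard methods, and the terms in $\tau$ are familiar from regression \cite{RT,LSJR}.

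\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(i)] If $\eps\le1$, then $\inf_{\hat W}\sup_{\cP_0}\big(\E f(\hat W)-f(W^\star)\big)\ge c\,(B\tau\sqrt\eps+AB^2\eps)$.
\item[(ii)] If $0<\mu\le A/4$ and $m\le Ad/(8\mu)$, then
\[
\inf_{\hat W}\sup_{\cP_\mu}\E\err(\hat W)\ge c\min\Big\{B^2,\ \frac{\tau^2}{\mu^2}\frac{r(d+n)}{nm}+\frac{AB^2}\mu\frac{rd}{nm}\Big\}\,.
\]
If moreover $m\le Ar/(8\mu)$, the left-hand side is at least $B^2/2$.
\item[(iii)] Let $0<\mu\le A/4$, and let $\chi=n/(rk)$ for an integer $1\le k\le n/r$. If $m\le\frac A{8\mu}\frac{\chi rd}n$, the minimax expected error over the $\chi$-incoherent problems of $\cP_\mu$ is at least $B^2/(2\chi)$, even for $\tau=0$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:convex} is therefore optimal in all its parameters. So are the first two terms of $\cR(1)$ in the range of (ii), given the trivial bound $\err(\hat W)\le4B^2$. Since $e^{-y}\le2e^{-y/2}/y$, these two terms absorb the third if $n\le d$, or $\tau^2\ge A\mu B^2$, or $m\ge C\frac A\mu r\ln\frac nd$. In each of these cases, Theorem~\ref{thm:strong} gives the minimax rate in that range. By (ii) and (iii), the sample size in Theorem~\ref{thm:incoherent} is optimal up to logarithmic factors when $\tau\le AB$.

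\section*{Conclusion and extensions}

For convex tasks with a shared linear representation, the rate suggested by parameter counting is attainable in polynomial time, without logarithms, and under second moment assumptions.

Several questions remain. We have not shown that the exponential term of Theorem~\ref{thm:strong} is sharp. Our tuning uses the parameters of the problem, and our constants are large. Our bound on the representation goes through $W^\star$, so it does not vanish as $n\to\infty$ with $m$ fixed, whereas those of \cite{NSXY,CCK} do in their models. Finally, we do not treat the clustered and one-sample settings of \cite{EM}.

\begin{thebibliography}{99}\small
\bibitem{ANW} A. Agarwal, S. Negahban, M. Wainwright. Stochastic optimization and sparse statistical recovery: an optimal algorithm for high dimensions. arXiv:1207.4421, 2012.
\bibitem{AEP} A. Argyriou, T. Evgeniou, M. Pontil. Convex multi-task feature learning. \emph{Machine Learning}, 2008.
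\bibitem{BSS} J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.}, 2012.
\bibitem{BKF} E. Boursier, M. Konobeev, N. Flammarion. Trace norm regularization for multi-task learning with scarce data. \emph{COLT}, 2022.
\bibitem{CCK} T. Cai, A. Chakraborty, S. Kpotufe. The geometry of multitask learning: sharp rates for shared subspace estimation. arXiv:2610.40713, 2026.
\bibitem{Ch} P. Christiano. Online local learning via semidefinite programming. \emph{STOC}, 2014.
\bibitem{CHMS} L. Collins, H. Hassani, A. Mokhtari, S. Shakkottai. Exploiting shared representations for personalized federated learning. \emph{ICML}, 2021.
\bibitem{Cu} A. Cutkosky. Parameter-free, dynamic, and strongly-adaptive online learning. \emph{ICML}, 2020.
\bibitem{CO} A. Cutkosky, F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. \emph{COLT}, 2018.
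\bibitem{DDF} S. Ding, F. Du, C. Fang. Near-optimal and efficient first-order algorithm for multi-task learning with shared linear representation. arXiv:2605.00473, 2026.
\bibitem{EM} M. Even, L. Massouli\'e. Meta-learning of shared linear representations beyond well-specified linear regression. arXiv:2501.18975, 2025.
\bibitem{HS} D. Hsu, S. Sabato. Loss minimization and parameter estimation with heavy tails. \emph{JMLR}, 2016.
\bibitem{IJLL} S. Ilandarideva, A. Juditsky, G. Lan, T. Li. Accelerated stochastic approximation with state-dependent noise. arXiv:2307.01497, 2023.
\bibitem{JKT} A. Juditsky, A. Kulunchakov, H. Tsyntseus. Sparse recovery by reduced variance stochastic approximation. arXiv:2006.06365, 2020.
\bibitem{LN} R. Lata{\l}a, P. Nayar. Hadamard products and bounds on moments of random vectors. \emph{Adv. Math.}, 2020.
\bibitem{LSJR} K. Lee, R. S. Srinivasa, M. Junge, J. Romberg. Approximately low-rank recovery from noisy and local measurements by convex program. arXiv:2110.15205, 2021.
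\bibitem{MPR} A. Maurer, M. Pontil, B. Romera-Paredes. The benefit of multitask representation learning. \emph{JMLR}, 2016.
\bibitem{MHT} K. Moridomi, K. Hatano, E. Takimoto. Online linear optimization with the log-determinant regularizer. arXiv:1710.10002, 2017.
\bibitem{NSXY} X. Niu, L. Su, J. Xu, P. Yang. Learning with shared representations: statistical rates and efficient algorithms. arXiv:2409.04919, 2024.
\bibitem{PM} M. Pontil, A. Maurer. Excess risk bounds for multitask learning with trace norm regularization. \emph{COLT}, 2013.
\bibitem{RT} A. Rohde, A. Tsybakov. Estimation of high-dimensional low-rank matrices. \emph{Ann. Statist.}, 2011.
\bibitem{SST} N. Srebro, K. Sridharan, A. Tewari. Smoothness, low noise and fast rates. \emph{NeurIPS}, 2010.
\bibitem{TJNO} K. Thekumparampil, P. Jain, P. Netrapalli, S. Oh. Statistically and computationally efficient linear meta-representation learning. \emph{NeurIPS}, 2021.
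\bibitem{TJJ} N. Tripuraneni, C. Jin, M. Jordan. Provable meta-learning of linear representations. \emph{ICML}, 2021.
\bibitem{V} N. Vaswani. Efficient federated low rank matrix recovery via alternating GD and minimization: a simple proof. arXiv:2306.17782, 2023.
\end{thebibliography}

\appendix

\section{Proofs of Section~\ref{sec:upper}}\label{app:upper}

When analyzing a pass, we condition on all earlier passes, so that its inputs are deterministic. We write $\rho^2=\err(W^0)$ and $Z=(z_1|\ldots|z_n)=(I_d-\Pi)(W^\star-W^0)$. A \emph{certificate} is a symmetric matrix $P_\star$ such that, with $q_i^\star=z_i^\top P_\star^{-1}z_i$,
\[
\frac rdI_d\preceq P_\star\preceq\omega I_d\,,\qquad\Tr P_\star\le3r\,,\qquad\max_iq_i^\star\le b^2\,,\qquad\sum_iq_i^\star\le\NRM Z_F^2\,.
\]

\begin{lemma}\label{lem:cert}
A certificate exists in each of the following cases.
\begin{enumerate}
\item[(1)] $\Pi=0$, $\omega=1$, $\rank W^0\le r$ and $b\ge\max_i\NRM{w_i^\star-w_i^0}$.
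\item[(2)] $\Pi W^0=W^0$, $\omega=2r$, $W^\star$ is $\chi$-incoherent and $b^2\ge\chi\rho^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (1), let $\Pi_Z$ project on the column space of $Z$, which has dimension at most $2r$. Take $P_\star=\Pi_Z+\frac rd(I_d-\Pi_Z)$. Then $q_i^\star=\NRM{z_i}^2$, and all conditions hold.

In case (2), take $P_\star=rZZ^\top/\NRM Z_F^2+\frac rdI_d$, omitting the first term if $Z=0$. Its trace, hence its largest eigenvalue, is at most $2r$. Let $\Pi_{\rm row}$ project on the row space of $W^\star$. This space contains the row space of $Z=(I_d-\Pi)W^\star$, so the singular value decomposition of $Z$ gives
\[
Z^\top P_\star^{-1}Z\preceq\frac{\NRM Z_F^2}r\,\Pi_{\rm row}\,.
\]
The diagonal entries give $q_i^\star\le\chi\NRM Z_F^2/n\le\chi\rho^2$. The trace gives $\sum_iq_i^\star\le\NRM Z_F^2$.
\end{proof}

\subsection{A deterministic lemma}

Index the $n\ell$ iterations by $t$, and let $i=i_t$ be the current task. Using the values of the variables at step (c), define
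\begin{gather*}
q_t=s_i^\top Ps_i\,,\qquad a_t=\eta+q_t/\beta\,,\qquad G_t=\tilde g^\top P\tilde g\,,\qquad X_t=\ip g{w-w_i^\star}\,,\qquad Y_t=\ip{\tilde g}{Ps_i-z_i}\,,\\
N_t=\frac\eta2\NRM{\Pi\tilde g}^2+\Big(Y_t-\frac\beta4\Big)_++2\min\Big(a_tG_t,\frac\beta8\Big)\,.
\end{gather*}
Step (b) can only increase $Q$. Hence, at step (c),
\begin{equation}\label{eq:inv}
P\preceq\omega I_d\,,\qquad\Tr P\le6r\,,\qquad q_t\le b^2\,.
\end{equation}

\begin{lemma}\label{lem:path}
The matrix $Q$ stays positive definite. If a certificate exists, then for every sequence of gradients,
\[
\sum_t(X_t-N_t+\lambda q_t)\le\Big(\frac1{2\eta}+\lambda\ell\Big)n\rho^2+2\beta d\,.
\]
\end{lemma}

\begin{proof}
Let $u_i^\star=w_i^\star-z_i=w_i^0+\Pi(w_i^\star-w_i^0)$, and consider the potential
\[
V=\frac1{2\eta}\sum_{i=1}^n\Big(\NRM{u_i-u_i^\star}^2+s_i^\top P_\star s_i-2\ip{s_i}{z_i}+q_i^\star\Big)+\beta\Big(\Tr(P_\star Q)-\ln\det(P_\star Q)-d\Big)\,.
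\]
It is non-negative, because $2\ip s{z_i}-s^\top P_\star s\le q_i^\star$ for all $s$, and $y-\ln y\ge1$ for $y>0$. Initially, $\Tr(P_\star Q)\le3d$ and $\det(P_\star Q)\ge1$. Also $\NRM{\Pi(W^\star-W^0)}_F^2+\NRM Z_F^2=n\rho^2$. The initial value of $V$ is therefore at most $n\rho^2/(2\eta)+2\beta d$. We bound its change at each step, writing $s=s_i$ and $z=z_i$.

\emph{Step (a) does not increase $V$.} Raising an eigenvalue $y<1/\omega$ to $1/\omega$ adds at most $1-\omega y$ to $\Tr(P_\star Q)$, and adds $-\ln(\omega y)\ge1-\omega y$ to $\ln\det Q$. Each later addition of $I_d/\omega$ adds at most $3r/\omega$ to $\Tr(P_\star Q)$. Since $Q^{-1}\preceq\omega I_d$ at that point, it adds
\[
\ln\det(I_d+Q^{-1}/\omega)\ge\frac{\Tr Q^{-1}}{2\omega}>\frac{3r}\omega
\]
to $\ln\det Q$.

\emph{Step (b) adds at most $\lambda(q_i^\star-q_t)$.} Let $q=s^\top Q^{-1}s$ before the step, and $\gamma=\alpha(1-\alpha)/(2\eta\beta)$. The Sherman--Morrison formula gives $q_t=(1-\alpha)^2q/(1+\gamma q)$. This is continuous in $\alpha$ and vanishes at $\alpha=1$, so the step is well defined. Using $\ln(1+y)\ge y/(1+y)$, the change in $V$ is
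\[
\frac\alpha{2\eta}\big(2\ip sz-s^\top P_\star s\big)-\beta\ln(1+\gamma q)\le\frac\alpha{2\eta}\Big(q_i^\star-\frac{(1-\alpha)q}{1+\gamma q}\Big)\le\frac\alpha{2\eta}(q_i^\star-q_t)\,.
\]
If $\alpha=2\eta\lambda$, this is the claim. If $\alpha>2\eta\lambda$, then $q_t=b^2\ge q_i^\star$ by minimality of $\alpha$, and the claim follows again.

\emph{Step (d) adds at most $N_t-X_t$.} The vector $u_i-u_i^\star$ always lies in the range of $\Pi$. Updating $u_i$ thus changes $V$ by $-\ip{\tilde g}{u_i-u_i^\star}+\frac\eta2\NRM{\Pi\tilde g}^2$.

Suppose that $a_tG_t\le\beta/8$, and set
\[
M=\frac{s's'^\top-ss^\top}{2\eta}=\frac\eta2\tilde g\tilde g^\top-\frac{s\tilde g^\top+\tilde gs^\top}2\,,\qquad E=\frac1\beta P^{1/2}MP^{1/2}\,.
\]
Then $\beta\NRM E_F\le\sqrt{q_tG_t}+\eta G_t/2$. As $\eta G_t\le\beta/8$, we get
\[
\beta\NRM E_F^2\le\frac{2q_tG_t}\beta+\frac{\eta G_t}{16}\le2a_tG_t\le\frac\beta4\,.
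\]
The eigenvalues of $E$ therefore lie in $[-1/2,1/2]$. In particular, the new matrix $Q^{1/2}(I_d-E)Q^{1/2}$ is positive definite, whether or not a certificate exists. When $(s,Q)$ is updated, the two terms $\pm\Tr(P_\star M)$ in the change of $V$ cancel. Since $-\ln(1-y)\le y+y^2$ for $|y|\le1/2$, what remains is
\[
\ip{\tilde g}z-\beta\ln\det(I_d-E)\le\ip{\tilde g}z+\frac\eta2G_t-\ip{\tilde g}{Ps}+\beta\NRM E_F^2\le-Y_t+2a_tG_t\,.
\]
If instead $a_tG_t>\beta/8$, then $(s,Q)$ is unchanged, and $0\le-Y_t+(Y_t-\beta/4)_++\beta/4$. In both cases, step (d) adds at most
\[
N_t-\ip{\tilde g}{u_i-u_i^\star}-Y_t=N_t-\ip{\tilde g}{\tilde w-w_i^\star}\,.
\]

It remains to check that $\ip{\tilde g}{\tilde w-w_i^\star}\ge X_t$. If $g$ is not projected in step (c), then $\ip g{\tilde w-w}\ge0$, which suffices. Otherwise let $\phi=\tilde w/\NRM{\tilde w}$, so that $w=B\phi$ and $\ip g\phi<0$. Then
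\[
\ip{\tilde g}{\tilde w-w_i^\star}=\ip{\tilde g}{w-w_i^\star}=X_t-\ip g\phi\big(B-\ip\phi{w_i^\star}\big)\ge X_t\,.
\]
We conclude by summing over $t$, using $V\ge0$ and $\sum_tq_{i_t}^\star\le\ell n\rho^2$.
\end{proof}

\subsection{Concentration bounds}

Let $\E_t$ denote expectation given the samples used before iteration $t$. With $w$ the point queried at that iteration, set
\[
h_t=h_i(w)=\E_tX_t\,,\qquad v_t=\tau^2+Ah_t\,,\qquad\Gamma_t=140\,rv_t\Big(\eta+\frac{q_t+q_i^\star}\beta\Big)\,,
\]
and let $\cM=\sum_t(h_t-X_t+N_t-\Gamma_t)$.

\begin{lemma}\label{lem:conc}
Suppose that a certificate exists. Under Assumption~\ref{hyp:var}, $\E\cM\le0$. If Assumption~\ref{hyp:tail} holds and
\begin{equation}\label{eq:condtail}
\Pi=0\,,\qquad\omega=1\,,\qquad64r^2K^2(\eta+b^2/\beta)\le\beta\,,
\end{equation}
then $\mathbb P(\cM>3\beta y/r)\le e^{-y}$ for all $y\ge0$.
\end{lemma}

\begin{proof}
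We drop the index $t$, except in $\E_t$. The vector $\tilde g$ equals $g$ or $Tg$, where $T$ is a projector determined by the past. Hence $|\ip\phi{\tilde g}|^k\le|\ip\phi g|^k+|\ip{T\phi}g|^k$. It follows that $\E_t\tilde g\tilde g^\top\preceq2vI_d$ and, under Assumption~\ref{hyp:tail}, that
\begin{equation}\label{eq:gt}
\E_t|\ip\phi{\tilde g}|^k\le k!\,vK^{k-2}\NRM\phi^k\qquad(\phi\in\R^d,\ k\ge2)\,.
\end{equation}
Let $D=\NRM{Ps_i-z_i}$. Since $P,P_\star\preceq\omega I_d$, we have $D^2\le2\omega(q+q_i^\star)$.

\emph{Expectation.} Using $(Y-\beta/4)_+\le Y^2/\beta$, \eqref{eq:inv} and $\omega\le2r$,
\[
\E_tN\le\eta rv+\frac{2vD^2}\beta+24\,arv\le32\,rv\Big(\eta+\frac{q+q_i^\star}\beta\Big)\le\Gamma\,.
\]
This proves $\E\cM\le0$.

\emph{Tail.} Let $\theta=r/\beta$. Condition \eqref{eq:condtail} gives $\beta\ge8rbK$ and $D\le2b$, so $\theta DK\le1/4$. Since $\Pi=0$, we have $u_i=u_i^\star$, and so $\NRM{w-w_i^\star}\le\NRM{\tilde w-w_i^\star}=D$. Expanding the exponentials, and using Assumption~\ref{hyp:tail} and \eqref{eq:gt} for the terms of order at least two, we obtain
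\begin{align}
\E_te^{\theta(h-X)}&\le e^{\theta h}\big(1-\theta h+\theta^2D^2v\big)\le\exp(\theta^2D^2v)\,,\label{eq:m1}\\
\E_te^{\theta(Y-\beta/4)_+}&\le1+\frac{2\theta D^2v}\beta+2\theta^2D^2v\,.\label{eq:m2}
\end{align}

For the last term of $N$, we compare strong and weak moments (cf.\ \cite{LN}) by Gaussian averaging. Let $\gamma\sim\mathcal N(0,I_d)$ be independent of the data. Gaussian integration by parts and \eqref{eq:inv} give
\[
\E_t(\gamma^\top P\gamma)^{k+1}=\Tr P\;\E_t(\gamma^\top P\gamma)^k+2k\,\E_t\big[\gamma^\top P^2\gamma\,(\gamma^\top P\gamma)^{k-1}\big]\le(6r+2k)\,\E_t(\gamma^\top P\gamma)^k\,.
\]
Thus $\E_t(\gamma^\top P\gamma)^k\le(8r)^k$ for $1\le k\le r$. For such $k$, \eqref{eq:gt} yields
\[
\E_tG^k=\frac{2^kk!}{(2k)!}\,\E_t\ip{P^{1/2}\gamma}{\tilde g}^{2k}\le k!\,(16r)^kvK^{2k-2}\,.
\]
For $0\le y\le r/4$ we have $e^y\le1+2\sum_{k=1}^ry^k/k!$, since each term of the series beyond order $r$ is at most a quarter of the previous one. Moreover, $32\theta arK^2\le1/2$ by \eqref{eq:condtail}. Therefore
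\begin{equation}\label{eq:m3}
\E_te^{2\theta\min(aG,\beta/8)}=\E_te^{\min(2\theta aG,\,r/4)}\le1+2\sum_{k=1}^r(32\theta ar)^kvK^{2k-2}\le1+128\,\theta arv\,.
\end{equation}

The logarithms of the bounds \eqref{eq:m1}--\eqref{eq:m3} sum to at most $\theta rv(5D^2/\beta+128a)\le\theta\Gamma$. H\"older's inequality then gives $\E_t\exp\big(\frac\theta3(h-X+N-\Gamma)\big)\le1$. Hence $\E e^{\theta\cM/3}\le1$, and Markov's inequality concludes the proof.
\end{proof}

\begin{proposition}[One pass]\label{prop:pass}
Suppose that a certificate exists and that
\begin{equation}\label{eq:cond}
280\,r\tau^2\eta\le\beta\,,\qquad280\,rA(\eta+2b^2/\beta)\le1\,.
\end{equation}
Then $\bar h=\frac1{n\ell}\sum_th_t$ satisfies
\[
\bar h\le\Big(\frac1{\eta\ell}+\frac{560\,r\tau^2}\beta\Big)\rho^2+\frac{4\beta d}{n\ell}+280\,r\tau^2\eta+\frac{2\cM}{n\ell}\,.
\]
Moreover $f(\bar W)-f(W^\star)\le\bar h$, and $\mu\err(\bar W)\le\bar h$ for $\mu$-strongly convex risks.
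\end{proposition}

\begin{proof}
The first condition is the requirement $2\eta\lambda\le1$ of Algorithm~\ref{alg}. The second gives $\Gamma_t\le h_t/2+140r\tau^2\eta+\lambda(q_t+q_{i_t}^\star)$. Insert this and Lemma~\ref{lem:path} in the identity $\sum_th_t=\cM+\sum_t(X_t-N_t)+\sum_t\Gamma_t$. The terms $\lambda q_t$ cancel, leaving
\[
\frac12\sum_th_t\le\cM+\Big(\frac1{2\eta}+2\lambda\ell\Big)n\rho^2+2\beta d+140\,r\tau^2\eta\,n\ell\,.
\]
This is the first claim. The others follow from Jensen's inequality and \eqref{eq:mu}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:convex}}

Run one pass with $W^0=0$, $\Pi=0$, $\omega=1$, $b=B$, $\ell=m$ and
\[
\beta=840\,rB\big(AB+\tau/\sqrt\eps\big)\,,\qquad\eta=B^2/\beta\,,
\]
and return $\hat W=\bar W$. Lemma~\ref{lem:cert}(1) applies. Since $\beta\ge840rBK$, conditions \eqref{eq:condtail} and \eqref{eq:cond} hold. As $\rho\le B$, Proposition~\ref{prop:pass} gives
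\[
f(\hat W)-f(W^\star)\le\frac\beta m+\frac{4\beta d}{nm}+\frac{840\,r\tau^2B^2}\beta+\frac{2\cM}{nm}\le\frac{4\beta\eps}r+B\tau\sqrt\eps+\frac{2\cM}{nm}\,.
\]
By Lemma~\ref{lem:conc}, the last term has non-positive mean. Under Assumption~\ref{hyp:tail}, it is at most $6\beta\eps/r$ with probability at least $1-e^{-r(d+n)}$. Finally, $\beta\eps/r=840(AB^2\eps+B\tau\sqrt\eps)$.\qed

\subsection{Proof of Theorem~\ref{thm:strong}}

Set $\ell_0=\lceil10^7rK/(\mu B)\rceil$. A \emph{stage} of length $\ell\ge\ell_0$ runs one pass with
\[
\eta=\frac{4000}{\mu\ell}\,,\qquad\beta=10^7r\Big(\frac{\tau^2}\mu+Ab^2\Big)\,,
\]
and returns the rank $r$ truncated singular value decomposition $W^+$ of $\bar W$. The columns of $W^+$ are projections of those of $\bar W$ on a subspace, so they lie in $\cB$.

\begin{lemma}\label{lem:stage}
Let $S=\tau^2r(d+n)/(\mu^2n)$ and $C_1=2\cdot10^8$. If a certificate exists, then
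\[
\err(W^+)\le\frac{\err(W^0)}{500}+\frac{C_1}\ell\Big(S+\frac{Ab^2rd}{\mu n}\Big)+\frac{8\cM}{\mu n\ell}\,.
\]
If $\Pi=0$, $\omega=1$ and $b=2B$, then \eqref{eq:condtail} holds.
\end{lemma}

\begin{proof}
We have $\eta\le B/(2500rK)$. By \eqref{eq:mu}, $280r\tau^2\eta\le\tau^2/\mu\le\beta$. Also $280rA\eta\le280/2500$ and $560rAb^2/\beta\le560/10^7$. Thus \eqref{eq:cond} holds. Since $\rank W^\star\le r$, we have $\NRM{W^+-\bar W}_F\le\NRM{W^\star-\bar W}_F$. Hence $\err(W^+)\le4\err(\bar W)\le4\bar h/\mu$, and the bound follows from Proposition~\ref{prop:pass}.

If $b=2B$, then \eqref{eq:mu} gives $\tau^2/\mu+Ab^2\ge B(\tau^2+4ABK)/K\ge BK$. So $\beta\ge10^7rBK$, and $64r^2K^2(\eta+b^2/\beta)\le rBK\le\beta$.
\end{proof}

\emph{The estimator.} If $m<4\ell_0$, return $0$, whose error is at most $B^2\le eB^2e^{-m/(4\ell_0)}$. Otherwise start from $0$ and run successive stages with $\Pi=0$, $\omega=1$ and $b=2B$, each initialized at the output of the previous one. Lemma~\ref{lem:cert}(1) applies to all of them. The first $\lfloor m/(2\ell_0)\rfloor$ stages have length $\ell_0$. The next ones have lengths $2\ell_0,4\ell_0,\ldots,2^I\ell_0$, where $I$ is the largest integer for which these lengths sum to at most $m/2$.

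\emph{Its error.} Let $\ell_1,\ldots,\ell_T$ be all the lengths. Then $T\ge m/(4\ell_0)$ and $\ell_{k+1}\le2\ell_k$, and maximality of $I$ gives $\ell_T\ge m/8$. Hence $1/\ell_k\le8\cdot2^{T-k}/m$. Iterating Lemma~\ref{lem:stage}, with $\cM_k$ the variable $\cM$ of stage $k$, we obtain
\[
\err(\hat W)\le B^2e^{-m/(4\ell_0)}+\frac Cm\Big(S+\frac{AB^2rd}{\mu n}\Big)+\sum_{k=1}^T500^{k-T}\frac{8\cM_k}{\mu n\ell_k}\,.
\]
The last sum has non-positive mean. Under Assumption~\ref{hyp:tail}, Lemma~\ref{lem:conc} and a union bound show that, with probability at least $1-\delta$,
\[
\cM_k\le\frac{3\beta}r\big(\ln(1/\delta)+T-k+1\big)\quad\text{for all }k\,.
\]
On this event, the sum is at most
\[
\frac{C\beta(1+\ln(1/\delta))}{r\mu nm}\le C\Big(\frac{\tau^2}{\mu^2}+\frac{AB^2}\mu\Big)\frac{1+\ln(1/\delta)}{nm}\,.
\]

It remains to bound $B^2e^{-m/(4\ell_0)}$, which by \eqref{eq:mu} is at most $B^2\exp(-c\mu Bm/(rK))$. If $\tau\le AB$, then $K\le2AB$, and we get the last term of $\cR(\delta)$. If $\tau>AB$, then $K\le2\tau$. Using $e^{-y}\le1/y$ and \eqref{eq:mu}, the term is at most $CrKB/(\mu m)\le Cr\tau^2/(\mu^2m)$, which the first term of $\cR(\delta)$ absorbs.\qed

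\subsection{Proof of Theorem~\ref{thm:incoherent}}

Let $\ell_\chi=\lceil500\,C_1\frac{rK}{\mu B}(1+\frac{\chi d}n)\rceil\ge\ell_0$ and $\rho_0=B$. For $k=1,\ldots,J$, put $j=J-k+1$ and define the deterministic quantities
\[
R_k=\Big\lceil8\ln\frac{2j^2}\delta\Big\rceil\,,\qquad\ell_k=\ell_\chi+\Big\lfloor\frac m{2^{j+1}R_k}\Big\rfloor\,,\qquad\rho_k^2=\frac{\rho_{k-1}^2}4+\frac{36\,C_1S}{\ell_k}\,.
\]

\emph{The estimator.} Start from $W^{(0)}=0$. In round $k$, run $R_k$ stages of length $\ell_k$ on disjoint fresh samples. Each uses $W^0=W^{(k-1)}$, the projector $\Pi$ on the column space of $W^{(k-1)}$, $\omega=2r$ and $b^2=\chi\rho_{k-1}^2$. Measure distances with $n^{-1/2}\NRM\cdot_F$. Let $W^{(k)}$ be the first output that is within $2\rho_k/3$ of more than half of the outputs, or the first output if there is none. Return $\hat W=W^{(J)}$. The number of samples used per task is $\sum_kR_k\ell_k\le JR_1\ell_\chi+m/2$, which is at most $m$ by the hypothesis on $m$.

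\emph{Its error.} Condition on the earlier rounds, and suppose that $\err(W^{(k-1)})\le\rho_{k-1}^2$. Then Lemma~\ref{lem:cert}(2) applies. Since $A\le K/B$, we have $C_1A\chi rd/(\mu n\ell_k)\le1/500$. By Lemmas~\ref{lem:conc} and~\ref{lem:stage}, each output has expected error at most
\[
\frac{\rho_{k-1}^2}{250}+\frac{C_1S}{\ell_k}\le\frac{\rho_k^2}{36}\,.
\]
Call an output good if it is within $\rho_k/3$ of $W^\star$. The outputs are conditionally independent, and each is good with probability at least $3/4$ by Markov's inequality. By Hoeffding's inequality, more than half are good, except with probability $e^{-R_k/8}\le\delta/(2j^2)$. In that case every good output passes the selection test, and every output that passes it is within $2\rho_k/3$ of a good one. Thus $\err(W^{(k)})\le\rho_k^2$.

Since $\sum_j1/(2j^2)<1$, we get $\err(\hat W)\le\rho_J^2$ with probability at least $1-\delta$. Finally, $\ell_k\ge m/(2^{j+1}R_k)$ gives
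\[
\rho_J^2\le4^{-J}B^2+\frac{CS}m\sum_{j\ge1}2^{-j}\ln\frac{2j^2}\delta\le4^{-J}B^2+C\frac{\tau^2}{\mu^2}\,\eps\ln\frac1\delta\,.
\]
This proves the theorem.\qed

\section{Proofs of Proposition~\ref{prop:EM} and Corollary~\ref{cor:EM}}

\begin{proof}[Proof of Proposition~\ref{prop:EM}]
Fix $w\in\cB$, a unit vector $\phi$ and $k\ge2$, and let $\Delta=w-w_i^\star$. Write
\[
\nabla F_i(w,\xi)=g^\star+H\Delta\,,\qquad g^\star=\nabla F_i(w_i^\star,\xi)\,,\qquad H=\int_0^1\nabla^2F_i(w_i^\star+t\Delta,\xi)\,dt\succeq0\,.
\]
By \eqref{eq:EM} applied to $\pm\phi$, we have $\E|\ip\phi{g^\star}|^k\le2\,k!\,(\sigma_\star^2B)^k$.

To bound the second term, assume $\Delta\ne0$ and let $\Theta=\max(\phi^\top H\phi,\ \Delta^\top H\Delta/\NRM\Delta^2)$. By \eqref{eq:EM} and Jensen's inequality, $\E\exp(\psi^\top H\psi/(2\sigma^2))\le2$ for each unit vector $\psi$. Hence $\E e^{\Theta/(2\sigma^2)}\le4$. The optimality of $w_i^\star$ gives $\E\Delta^\top H\Delta\le h_i(w)$. Since $H\succeq0$, Cauchy--Schwarz gives
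\[
|\phi^\top H\Delta|^k\le\Theta^{k-1}\NRM\Delta^{k-2}\,\Delta^\top H\Delta\le\Theta^k\NRM\Delta^k\,.
\]
We use the first bound when $\Theta\le4\sigma^2\Lambda$. Otherwise we use the second, together with $\Theta^k\le k!\,(4\sigma^2)^ke^{-\Lambda}e^{\Theta/(2\sigma^2)}$. As $\NRM\Delta\le2B$, this yields
\[
\E|\phi^\top H\Delta|^k\le\Big(4\sigma^2\Lambda h_i(w)+64\,k!\,\sigma^4\NRM\Delta^2e^{-\Lambda}\Big)(8\sigma^2\Lambda B)^{k-2}\,.
\]
Combining the two terms with $|y+y'|^k\le2^{k-1}(|y|^k+|y'|^k)$, we get
\[
\E|\ip\phi{\nabla F_i(w,\xi)}|^k\le\frac{k!}2\Big(8\sigma_\star^4B^2+8\sigma^2\Lambda h_i(w)+256\,\sigma^4\NRM\Delta^2e^{-\Lambda}\Big)\big(2\sigma_\star^2B+16\sigma^2\Lambda B\big)^{k-2}.
\]
The first claim follows from $\NRM\Delta\le2B$.

Under strong convexity, $\mu\NRM\Delta^2\le\E\Delta^\top H\Delta\le\sigma^2\NRM\Delta^2$, so $\mu\le\sigma^2$. Take $\Lambda=\ln(e\sigma^2/\mu)\ge1$. Then $256\,\sigma^4\NRM\Delta^2e^{-\Lambda}\le95\,\sigma^2h_i(w)$, which gives the second claim.
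\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:EM}]
For the first bound, apply Theorem~\ref{thm:convex} with the first choice of $(\tau,A)$ in Proposition~\ref{prop:EM} and $\Lambda=\ln(e/\eps)$, so that $e^{-\Lambda/2}\le\sqrt\eps$. For the second, apply Theorem~\ref{thm:strong} with the second choice and $\delta=e^{-r(d+n)}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

\paragraph{Two regression models.}
Let $x\sim\mathcal N(0,I_d)$, $z\sim\mathcal N(0,1)$ and $\zeta\sim{\rm Bernoulli}(p)$ be independent. A sample of task $i$ is $\xi=(\zeta,x,y)$, with
\[
y=\zeta\big(\ip x{w_i^\star}+\varsigma z\big)\,,\qquad F_i(w,\xi)=\frac{\mu\zeta}{2p}\big(\ip xw-y\big)^2\,.
\]
Then $f(W)-f(W^\star)=\frac\mu2\err(W)$ and $h_i(w)=\mu\NRM{w-w_i^\star}^2$. Let $D^2=\NRM{w-w_i^\star}^2+\varsigma^2$. Cauchy--Schwarz and $\E z^{2k}\le2^{k-1}k!$ give, for unit $\phi$,
\[
\E|\ip\phi{\nabla F_i(w,\xi)}|^k\le\frac{k!}2\cdot\frac{4\mu^2D^2}p\Big(\frac{2\mu D}p\Big)^{k-2}\,.
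\]
Assumptions~\ref{hyp:var} and~\ref{hyp:tail} therefore hold in two models:
\begin{itemize}
\item the \emph{noisy} model, with $p=1$ and $\varsigma=\tau/(4\mu)$, provided that $\mu\le A/4$ or $\mu\le\tau/(8B)$;
\item the \emph{censored} model, with $\varsigma=0$ and $p=4\mu/A$, provided that $\mu\le A/4$.
\end{itemize}
We use the first only if $\tau>0$, and the second only if $A>0$.

\paragraph{Priors.}
We form disjoint blocks of $k$ tasks. The tasks of a block share a parameter $\vartheta\in\R^{d'}\times\{0\}^{d-d'}$, drawn independently across blocks, and all other tasks have parameter $0$. Layout I has $n$ blocks, with $k=1$ and $d'=r$. Layout II has $r$ blocks, with $k\le n/r$ and $d'=d$. Both give $\rank W^\star\le r$. By independence, only the $km$ samples of a block matter for estimating its parameter.

In the noisy model, draw $\vartheta$ uniformly from $\{\pm t\}^{d'}$, where $t^2=\min(B^2/d',\varsigma^2/(4km))$. Flipping one sign changes the law of the data by a Kullback--Leibler divergence of $2kmt^2/\varsigma^2\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. Each sign is then estimated wrongly with probability at least $1/4$, so the squared Bayes risk for $\vartheta$ is at least $d't^2/4$. We apply this to Layout I, and to Layout II with $k=\lfloor n/r\rfloor$, which covers at least half of the tasks. For one of the two priors,
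\begin{equation}\label{eq:lbnoisy}
\inf_{\hat W}\E\err(\hat W)\ge c\min\big(B^2,\tau^2\eps/\mu^2\big)\,.
\end{equation}

In the censored model, draw $\vartheta$ uniformly from the sphere of radius $B$ in $\R^{d'}$. Let $\mathcal H$ be the span of the projections on $\R^{d'}$ of those inputs of the block that have $\zeta=1$. Given the inputs and the variables $\zeta$, reflection through $\mathcal H$ preserves both the prior and the labels. The component of $\vartheta$ orthogonal to $\mathcal H$ thus has posterior mean zero. The squared Bayes risk is therefore at least $B^2(1-\E\dim\mathcal H/d')\ge B^2(1-pkm/d')$. Hence every estimator satisfies
\begin{equation}\label{eq:lbcens}
\E\err(\hat W)\ge\frac{B^2}2\ \text{ in Layout I if }pm\le\frac r2\,,\qquad\E\err(\hat W)\ge\frac{rk}n\frac{B^2}2\ \text{ in Layout II if }pkm\le\frac d2\,.
\end{equation}

\paragraph{Conclusion.}
For (i), the noisy model with $\mu=\tau\sqrt\eps/(8B)$ has excess risk at least $cB\tau\sqrt\eps$ by \eqref{eq:lbnoisy}. In the censored model, take $\mu=A\eps/16$, so that $p=\eps/4$. If $d\le n$, then $pm\le r/2$. If $d>n$, then $pkm\le d/2$ for $k=\lfloor n/r\rfloor$. In both cases \eqref{eq:lbcens} gives an error of at least $B^2/4$, hence an excess risk of at least $cAB^2\eps$. The larger of the two bounds proves (i).

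For (ii), the censored model has $pm\le d/2$, so $k=\min(\lfloor n/r\rfloor,\lfloor d/(2pm)\rfloor)$ is at least $1$. With this $k$, \eqref{eq:lbcens} gives the lower bound $\frac{B^2}8\min(1,\frac{rd}{pnm})$. Together with \eqref{eq:lbnoisy}, this proves the first claim. The second claim is the first part of \eqref{eq:lbcens}.

For (iii), use Layout II. The row space of $W^\star$ lies in the span of the indicator vectors of the blocks, so its projector has diagonal entries at most $1/k=\chi r/n$. The hypothesis on $m$ reads $pkm\le d/2$, and \eqref{eq:lbcens} gives the bound $B^2/(2\chi)$.\qed

\end{document}
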